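\documentclass[12pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\fidi}{\xrightarrow{\mathrm{fidi}}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cE}{\mathcal E}

\begin{document}

\title{\Large\bf The Attainable Laws of the Random Scale in Limits of Self-Normalized Partial Sum Processes, with Applications to Regularly Varying Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how close a self-normalized partial sum process can come to a stable L\'evy process when the normalizer may be any positive function of the sample. Fix $\alpha\in(0,2)$. For a symmetric i.i.d.\ sequence that is regularly varying with index $\alpha$, every limit has the form $WL$, where $L$ is an $\alpha$-stable L\'evy process and $W$ is a random scale. We prove that a given law of $W$ on $(0,\infty)$ is attained by one normalizer for all such sequences if and only if, for every $\varepsilon>0$, there is $C>0$ with
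\[
\PP(|\log W-x|<\varepsilon)\ge\exp\big(-e^{C(1+|x|)}\big)\qquad\text{for all }x\in\RR .
\]
Thus no normalizer yields a nonzero L\'evy limit for all these sequences, but the limit can be arbitrarily close to $L$ in total variation. The normalizers we construct do not use $\alpha$. They apply to every stationary sequence that satisfies a stable invariance principle and is strongly mixing at a prescribed, arbitrarily slow, rate. They also preserve convergence in Skorokhod's $M_1$ topology.
\end{abstract}

\tableofcontents

\section{Introduction}

Self-normalization replaces the unknown norming constants of a limit theorem by a statistic. Write $S_n=X_1+\dots+X_n$ and $V_n^2=X_1^2+\dots+X_n^2$. For centered i.i.d.\ variables in the domain of attraction of the normal law, the replacement leaves the limit unchanged: $S_{\floor{n\cdot}}/V_n$ converges to Brownian motion (Cs\"org\H{o}, Szyszkowicz and Wang, 2003). For i.i.d.\ variables with tail index $\alpha<2$, the limits were studied by Logan, Mallows, Rice and Shepp (1973) and Cs\"org\H{o} and Hu (2012).

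Katsouris (2024) considers regularly varying time series whose extremes form clusters of one sign, building on the $M_1$ invariance principle of Basrak, Krizmani\'c and Segers (2012). The limit of the self-normalized process is $L_1(\cdot)/\sqrt{L_2(1)}$, where $L_1$ and $L_2$ are stable L\'evy processes; see also Krizmani\'c (2024). Matsui, Mikosch and Wintenberger (2023, 2026) treat normalization of $S_n$ by maxima and $\ell^p$ norms, and the moments of the limits.

Katsouris (2024) describes the limit as a stable L\'evy process, and its numerator and denominator as independent. Neither description is correct for $V_n$ (see Example \ref{ex:V}). Both would be valuable improvements of the limit theorem, however, and $V_n$ is only one of many possible normalizers. We therefore ask what can be achieved by an \emph{arbitrary} positive statistic $D_n=D_n(X_1,\dots,X_n)$.

The limit of $S_{\floor{n\cdot}}/D_n$ is a stable L\'evy process multiplied by a random scale $W$, and we find exactly which laws $W$ can have if one normalizer is to serve all symmetric i.i.d.\ sequences with a given tail index. Theorem \ref{t:lower} is a lower bound for every normalizer: for a generic law of this kind, any nonzero limit satisfies the inequality in the abstract, and $W$ is not independent of the L\'evy process. Theorem \ref{t:upper} shows that this inequality is the only constraint on the law of $W$. Every law that satisfies it is attained, even when $\alpha$ is unknown and the sequence is dependent, given a stable invariance principle and some fixed rate of strong mixing. For instance, $W$ may equal $1$ with probability $0.999$, and it may have a purely atomic law, but it cannot be bounded.

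Several earlier works are related to ours. Hall and Welsh (1984) and Novak (2014) obtain minimax bounds for tail parameters by changing a distribution far out in its tail, and our perturbations are of this kind. Beirlant and Devroye (1999) show that the density of the sample maximum has no universally consistent estimator. The closest work in spirit is M\"uller (2007), who shows that consistent long-run variance estimators are not robust over the class of all processes with a Brownian limit, and proposes estimators with random limits instead. The use of Baire category to pass from pointwise to locally uniform statements is classical; see, for example, Putter and van Zwet (1996). Comparing quantiles of block statistics at several block lengths is an idea of Bertail, Politis and Romano (1999). We know of no earlier description of the limit laws attainable by general normalizers.

\subsection{Preliminary Theory}

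Suppose that $S_{\floor{n\cdot}}/a_n$ converges to an $\alpha$-stable L\'evy process $L$. Since
\begin{equation}
\frac{S_{\floor{nt}}}{D_n}=\frac{a_n}{D_n}\cdot\frac{S_{\floor{nt}}}{a_n},
\end{equation}
the quantity to understand is the limit $W$ of $a_n/D_n$. The double exponential in our criterion has the following source. We can multiply $a_n$ by $e^\lambda$ while changing the local tail index only by a small proportion $\delta$, if we spread the change over a range of logarithmic length about $|\lambda|/\delta$. This range contains about $e^{\alpha|\lambda|/\delta}$ observations, however large $n$ is. A sample from the original law therefore imitates the modified law with probability at least $\exp(-e^{C(1+|\lambda|)})$.

For the converse we estimate $\log a_n$ at many block lengths at once. The resulting sequence of estimates converges in a Banach space whose norm is insensitive to slowly varying factors. The main step is to construct a continuous functional on this space that has exactly the prescribed law.

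Section \ref{s:2} fixes the setting and defines the scale of a path. Section \ref{s:3} states the main results and the construction. Section \ref{s:4} gives examples, and Section \ref{s:5} concludes. The proofs are in the Appendix.

\section{Stationary regularly varying sequences}\label{s:2}

\subsection{Regular variation}

Let $\alpha\in(0,2)$. We call a L\'evy process $L$ \emph{standard $\alpha$-stable} if it has no Gaussian part, an arbitrary drift, and L\'evy measure
\[
\alpha\big(p\mathbf 1_{\{x>0\}}+(1-p)\mathbf 1_{\{x<0\}}\big)|x|^{-\alpha-1}\,dx\qquad\text{for some }p\in[0,1].
\]
Let $\zeta_\alpha$ have characteristic function $\exp(-2C_\alpha|u|^\alpha)$, where $C_\alpha=\alpha\int_0^\infty(1-\cos x)x^{-\alpha-1}dx$. For every $p$ and every drift,
\begin{equation}\label{e:second}
L(s+2t)-2L(s+t)+L(s)\overset{d}{=}t^{1/\alpha}\zeta_\alpha .
\end{equation}
The variable $\zeta_\alpha$ has a bounded, everywhere positive density, and $\log|\zeta_\alpha|$ is integrable.

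Let $\mathcal S_\alpha$ be the class of i.i.d.\ sequences such that $X_1$ is symmetric and $\PP(|X_1|>x)$ is regularly varying with exponent $-\alpha$. For such a sequence choose $a_n$ with $n\PP(|X_1|>a_n)\to1$. Skorokhod's invariance principle (see Resnick, 2007, Chapter 7) states that
\begin{equation}\label{e:iid}
L_n:=S_{\floor{n\cdot}}/a_n\dto L
\end{equation}
in the space $\mathbb D$ of c\`adl\`ag functions on $[0,1]$ with the $J_1$ topology, where $L$ is symmetric and standard $\alpha$-stable.

The lower bound uses a smooth part of $\mathcal S_\alpha$. Let $\cE$ be the set of continuous functions $f:[0,\infty)\to[-1/2,1/2]$ that vanish at infinity. It is a complete metric space under the supremum norm. For $f\in\cE$, let $\PP_f$ be the law of the symmetric i.i.d.\ sequence with
\begin{equation}\label{e:family}
\PP_f(\log|X_1|>x)=e^{-H_f(x)},\qquad H_f(x)=\alpha\int_0^x(1+f(y))\,dy,\qquad x\ge0 .
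\end{equation}
This sequence belongs to $\mathcal S_\alpha$, and we take $\log a_n=x_n(f):=H_f^{-1}(\log n)$.

\subsection{Stable limits and dependence conditions}

The construction applies to strictly stationary real sequences $(X_n)$ under the next two conditions. The symbol $\fidi$ stands for convergence of the finite-dimensional distributions on $[0,1]$.

\begin{condition}\label{c:1}
There are $\alpha\in(0,2)$, a standard $\alpha$-stable L\'evy process $L$, a positive sequence $(a_n)$ that is regularly varying with exponent $1/\alpha$, and constants $c_n=o(a_n)$ such that
\[
L_n:=\big(S_{\floor{n\cdot}}-\floor{n\cdot}c_n\big)/a_n\fidi L .
\]
\end{condition}

The second condition refers to a positive sequence $r_k\to0$ that is fixed in advance. It may tend to zero as slowly as we please.

\begin{condition}\label{c:2}
The strong mixing coefficients
\[
\kappa(k)=\sup\big\{|\PP(A\cap B)-\PP(A)\PP(B)|:A\in\sigma(X_i,\,i\le0),\ B\in\sigma(X_i,\,i\ge k)\big\}
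\]
satisfy $\kappa(k)=O(r_k)$.
\end{condition}

\begin{remark}\label{r:K}
Theorem 3.4 of Krizmani\'c (2024) gives Condition \ref{c:1}, with convergence in the $M_1$ topology, for $\beta$-mixing, jointly regularly varying sequences with index $\alpha\in(0,2)$ that satisfy the anti-clustering condition and whose tail process has one sign. For $\alpha\ge1$ that theorem also assumes a small values condition and a moment condition on the clusters. Our $a_n$ is then a constant multiple of the usual quantile, chosen so that $L$ is standard.
\end{remark}

\subsection{Normalizers and the scale of a path}

\begin{definition}[Normalizer]
A \emph{normalizer} is a sequence of Borel functions $D_n:\RR^n\to(0,\infty)$. We also write $D_n$ for $D_n(X_1,\dots,X_n)$. The normalizer is \emph{equivariant} if $D_n(ax_1+b,\dots,ax_n+b)=|a|D_n(x_1,\dots,x_n)$ for all $a\ne0$ and $b\in\RR$, whenever the $x_i$ are not all equal.
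\end{definition}

\begin{definition}[Scale]
For $z:[0,1]\to\RR$ and $l\ge1$, put $\Delta_lz=z(2^{1-l})-2z(3\cdot2^{-l-1})+z(2^{-l})$. The \emph{scale} of $z$, for the index $\alpha$, is
\[
\Sigma(z)=\exp\Big(\limsup_{N\to\infty}\frac1N\sum_{l=1}^N\log\big(2^{(l+1)/\alpha}|\Delta_lz|+e^{-l}\big)-\EE\log|\zeta_\alpha|\Big)\in[0,\infty].
\]
\end{definition}

\begin{lemma}\label{l:scale}
Let $L$ be a standard $\alpha$-stable L\'evy process, and let $W\ge0$ be a finite random variable on the same probability space.
\begin{itemize}
\item[(i)] $\Sigma(WL)=W$ almost surely. The laws of $L$ and of $WL$ together determine the law of $(L,W)$.
\item[(ii)] If a process $Z$ has independent increments, then $\Sigma(Z)$ is almost surely constant.
\end{itemize}
\end{lemma}

\begin{lemma}\label{l:form}
Let $(X_n)\in\mathcal S_\alpha$, let $(D_n)$ be a normalizer, and suppose that $S_{\floor{n\cdot}}/D_n\fidi Z$. Then $(L_n,a_n/D_n)\dto(L,W)$ in $(\mathbb D,J_1)\times[0,\infty)$, and $Z$ has the finite-dimensional distributions of $WL$. In particular, $W\overset d=\Sigma(Z)$.
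\end{lemma}

Both lemmas are proved in Appendix \ref{a:A}. They show that the law of $W$ is a property of the limit process itself.

\section{Limit Laws of Self-Normalized Partial Sum Processes}\label{s:3}

\begin{definition}[Admissible law]
A nonnegative random variable $W$, or its law, is \emph{admissible} if for every $\varepsilon>0$ there is $C=C(\varepsilon)\in(0,\infty)$ such that
\begin{equation}\label{e:adm}
\PP(|\log W-x|<\varepsilon)\ge\exp\big(-e^{C(1+|x|)}\big)\qquad\text{for all }x\in\RR .
\end{equation}
\end{definition}

\subsection{A Lower Bound for Arbitrary Normalizers}

In the first theorem the normalizer may depend on $\alpha$, and it need not be equivariant.

\begin{theorem}\label{t:lower}
Let $\alpha\in(0,2)$ and let $(D_n)$ be any normalizer. There is a dense $G_\delta$ set $\cE_0\subset\cE$ with the following property. Let $f\in\cE_0$, and suppose that under $\PP_f$ we have $S_{\floor{n\cdot}}/D_n\fidi Z$, where $Z$ is not the zero process. Let $(L,W)$ be as in Lemma \ref{l:form}. Then $W$ is admissible, and $W$ is not independent of $L$.
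\end{theorem}

\begin{proof}
See Appendix \ref{a:lower}.
\end{proof}

\subsection{Normalizers with a Prescribed Limit}

\begin{theorem}\label{t:upper}
Let $\nu$ be an admissible law on $(0,\infty)$, and fix a positive sequence $r_k\to0$. There is an equivariant normalizer $(D_n)$, depending only on $\nu$ and $(r_k)$, such that for every stationary sequence that satisfies Conditions \ref{c:1} and \ref{c:2},
\begin{equation}\label{e:main}
\frac{S_{\floor{n\cdot}}-\floor{n\cdot}c_n}{D_n}\fidi WL,\qquad W\sim\nu .
\end{equation}
Here $W$ is a measurable function of $\alpha$ and the path of $L$, the same function for all sequences. If $L_n\dto L$ in $(\mathbb D,M_1)$, then \eqref{e:main} also holds in $(\mathbb D,M_1)$.
\end{theorem}

We now describe the normalizer. Choose integers $N_n\ge2$ such that
\begin{equation}\label{e:N}
N_n\to\infty,\qquad N_n\,r_{\floor{\sqrt n}}\to0,\qquad 16^{N_n}\le\sqrt n\ \text{ for all large }n .
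\end{equation}
For such $n$ put $\ell_{n,h}=\floor{n16^{-h}}$. For $1\le h\le N_n$ and $1\le i\le2^h+2$, define
\[
\Delta_{n,h,i}=S_{k+2\ell}-2S_{k+\ell}+S_k,\qquad\text{where }\ell=\ell_{n,h},\quad k=\floor{n2^{-h}}+2(i-1)\ell .
\]
Since $2(2^h+2)\le8^h$, we have $k+2\ell\le n2^{1-h}\le n$. Let $M_{n,h}$ be the $2^{h-1}$-th smallest of the numbers $\log|\Delta_{n,h,i}|$, $1\le i\le2^h$. Let $\Omega_n$ be the event that all the $M_{n,h}$ are finite. On $\Omega_n$ put
\[
\hat\alpha_n=\frac{\log16}{M_{n,N_n-1}-M_{n,N_n}}
\]
if this number is defined and lies in $(0,2)$, and $\hat\alpha_n=1$ otherwise. With $\mu(\alpha)$ denoting the median of $\log|\zeta_\alpha|$, set
\begin{equation}\label{e:yu}
y_{n,h}=M_{n,h}+\frac{h\log16}{\hat\alpha_n}-\mu(\hat\alpha_n),\qquad
u_{n,h}=\log\frac{|\Delta_{n,h,2^h+1}|}{|\Delta_{n,h,2^h+2}|},\qquad h\le N_n .
\end{equation}
We put $u_{n,h}=0$ if either difference vanishes. For $h>N_n$ we put $y_{n,h}=y_{n,N_n}$ and $u_{n,h}=0$. Each $y_{n,h}$ is an estimate of $\log a_n$, and the $u_{n,h}$ serve as auxiliary noise.

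The triple $(\hat\alpha_n,y_n,u_n)$ takes values in the Polish space
\[
\mathbb X=(0,2)\times\mathbb B\times\RR^{\mathbb N},\qquad
\mathbb B=\{y\in\RR^{\mathbb N}:y_h/h\to0\},\qquad\|y\|=\sup_{h\ge1}|y_h|/h,
\]
where $\RR^{\mathbb N}$ has the product topology. For $y\in\mathbb B$ and $c\in\RR$ we write $y+c=(y_h+c)_{h\ge1}$.

The corresponding limit objects are built from
\[
\zeta_{h,i}=16^{h/\alpha}\big(L(s+2t)-2L(s+t)+L(s)\big),\qquad\text{where }t=16^{-h},\quad s=2^{-h}+2(i-1)t,
\]
for $h\ge1$ and $1\le i\le2^h+2$. The time intervals do not overlap, so by \eqref{e:second} the $\zeta_{h,i}$ are independent copies of $\zeta_\alpha$. Let $Y_h$ be the $2^{h-1}$-th smallest of $\log|\zeta_{h,i}|-\mu(\alpha)$, $1\le i\le2^h$, and let $U_h=\log|\zeta_{h,2^h+1}/\zeta_{h,2^h+2}|$. All the variables $Y_h$ and $U_h$ are independent. Finally, let $G_\alpha$ be the distribution function of $\log|\zeta_\alpha|-\mu(\alpha)$, and for $w>0$ put
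\[
g(\alpha,w)=\min\{G_\alpha(w)-1/2,\ 1/2-G_\alpha(-w)\}\in(0,1/2).
\]

\begin{lemma}\label{l:blocks}
\begin{itemize}
\item[(i)] For every $w>0$ and every integer $t\ge4\log_2(1/g(\alpha,w))$,
\begin{equation}\label{e:tail}
\PP\Big(\sup_{h\ge t}|Y_h|>w\Big)\le\exp(-2^{t/2}).
\end{equation}
In particular, $Y_h\to0$ almost surely.
\item[(ii)] The functions $\mu(\alpha)$ and $g(\alpha,w)$ are continuous in $\alpha$. The law $\Gamma_\alpha$ of $(\alpha,Y,U)$ on $\mathbb X$ is weakly continuous in $\alpha$.
\item[(iii)] Under Conditions \ref{c:1} and \ref{c:2}, $\PP(\Omega_n)\to1$ and
\[
(\hat\alpha_n,\ y_n-\log a_n,\ u_n)\dto(\alpha,Y,U)\quad\text{in }\mathbb X,
\]
jointly with $L_n\fidi L$.
\end{itemize}
\end{lemma}

The next lemma is the only step of the construction that uses admissibility.

\begin{lemma}\label{l:T}
Let $\nu$ be an admissible law on $(0,\infty)$. There is a continuous function $T:\mathbb X\to\RR$ such that $T(\alpha,y+c,u)=T(\alpha,y,u)+c$ for all $c\in\RR$, and such that $e^{-T}$ has law $\nu$ under $\Gamma_\alpha$ for every $\alpha\in(0,2)$.
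\end{lemma}

The normalizer of Theorem \ref{t:upper} is
\begin{equation}\label{e:D}
D_n=\exp T(\hat\alpha_n,y_n,u_n)\qquad\text{on }\Omega_n .
\end{equation}
Outside $\Omega_n$, and for the finitely many $n$ with $16^{N_n}>\sqrt n$, we let $D_n$ be the range of the sample, or $1$ if the range is zero. Lemma \ref{l:blocks}, Lemma \ref{l:T} and Theorem \ref{t:upper} are proved in Appendices \ref{a:blocks}--\ref{a:upper}.

\subsection{The Attainable Laws and the Distance to a L\'evy Process}

The two theorems match, which gives the following characterization.

\begin{theorem}\label{t:class}
Let $\alpha\in(0,2)$ and let $\nu$ be a probability law on $(0,\infty)$. The following are equivalent.
\begin{itemize}
\item[(i)] There is a normalizer such that, for every sequence in $\mathcal S_\alpha$, the process $S_{\floor{n\cdot}}/D_n$ converges in finite-dimensional distributions to a process whose scale has law $\nu$.
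\item[(ii)] The law $\nu$ is admissible.
\end{itemize}
\end{theorem}

\begin{corollary}\label{c:levy}
\begin{itemize}
\item[(i)] In the situation of Theorem \ref{t:lower}, the law of $Z$ is not absolutely continuous with respect to the law of any process with independent increments. Nor is it the law of $W'L$ for any $W'\ge0$ independent of $L$. Moreover, $\EE\exp(W^\gamma)=\EE\exp(W^{-\gamma})=\infty$ for some $\gamma>0$.
\item[(ii)] For every $\eta\in(0,1)$ and $\gamma>0$, the law $\nu$ in Theorem \ref{t:upper} can be chosen so that the total variation distance between the laws of $WL$ and $L$ is at most $\eta$, and $\EE\exp(W^\gamma+W^{-\gamma})<\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem \ref{t:class} and Corollary \ref{c:levy} are proved in Appendix \ref{a:class}.
\end{proof}

\begin{remark}
The criterion \eqref{e:adm} does not involve $\alpha$, yet it ceases to be necessary at $\alpha=2$. For centered i.i.d.\ variables attracted to the normal law, $V_n$ gives a constant scale.
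\end{remark}

\begin{remark}
Admissibility is more than a condition on the tails. It fails if $\log W$ has a density smaller than $\exp(-e^{k^2})$ on $[k,k+1/2]$ for every $k\ge1$, however large the density is elsewhere. On the other hand, it requires no density. Take the measure with mass $4^{-m}e^{-|x|}$ at every $x\in2^{-m}\mathbb Z$, sum over $m\ge0$, and normalize. If $\log W$ has this purely atomic law, then $W$ is admissible.
\end{remark}

\section{Main Applications}\label{s:4}

\begin{example}[The classical normalizer]\label{ex:V}
Under the assumptions recalled in Remark \ref{r:K}, Theorem 4.1 of Krizmani\'c (2024) gives the limit $L_1(\cdot)/\sqrt{L_2(1)}$ for $D_n=V_n$, where $L_2(1)$ is positive and $\alpha/2$-stable. By Lemma \ref{l:scale}(i), the scale of this limit is a constant multiple of $L_2(1)^{-1/2}$, which has no atoms. By Lemma \ref{l:scale}(ii), the law of the limit is singular with respect to the law of every L\'evy process. In the i.i.d.\ case $L_2(1)$ is the sum of the squared jumps of $L_1$, so the two are not independent. Thus $V_n$ leaves the limit at total variation distance $1$ from $L$. Under Condition \ref{c:2}, Corollary \ref{c:levy} reduces this distance to any $\eta>0$, and no normalizer reduces it to $0$ for all sequences.
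\end{example}

\begin{example}[Linear process]
Fix $\varphi_0,\dots,\varphi_m>0$ with sum $1$, and let $X_i=\sum_{j=0}^m\varphi_jX^0_{i-j}$ with $(X_i^0)\in\mathcal S_\alpha$. This sequence is $m$-dependent, and its partial sum process converges in the $M_1$ topology (Avram and Taqqu, 1992). So Theorem \ref{t:upper} applies, with $M_1$ convergence, and the limit does not depend on the coefficients.

Lemma \ref{l:form} and Theorem \ref{t:lower} also hold for this model, with $\PP_f$, $a_n$ and $L_n$ referring to the innovations. The proofs need two observations. First, $S_k-\sum_{i\le k}X_i^0$ is a combination of at most $2m$ innovations with bounded coefficients, so it does not affect finite-dimensional limits. Second, $D_n$ is a function of $n+m$ innovations, so the likelihood ratio in Appendix \ref{a:lower} has $m$ more factors. These are bounded, equal $1$ with probability tending to one, and leave \eqref{e:L2} unchanged. Hence the characterization in Theorem \ref{t:class} holds within each such model, even if its coefficients are known.
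\end{example}

\section{Conclusion}\label{s:5}

For $\alpha<2$, a normalizer that serves all symmetric regularly varying i.i.d.\ sequences cannot remove the random scale from the limit, and \eqref{e:adm} describes exactly which laws of this scale it can deliver. The same laws are attainable with $\alpha$ unknown and with clustered extremes, under Conditions \ref{c:1} and \ref{c:2}.

Two questions remain. We have characterized the law of $W$, but not all attainable joint laws of $(L,W)$; Theorem \ref{t:lower} shows that product laws are excluded. Also, Condition \ref{c:2} is stronger than the mixing condition of Katsouris (2024), and we do not know whether Theorem \ref{t:upper} holds when no mixing rate is fixed in advance.

\appendix

\section{Proofs of the Results in Section \ref{s:2}}\label{a:A}

\subsection{Proof of Lemma \ref{l:scale}}

By \eqref{e:second}, the variables $z_l=2^{(l+1)/\alpha}\Delta_lL$ are independent copies of $\zeta_\alpha$. Almost surely the averages of $\log|z_l|$ converge to $\EE\log|\zeta_\alpha|$, and hence $\log|z_l|=o(l)$. On this event, for every $w>0$,
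\[
\log(w|z_l|+e^{-l})=\log w+\log|z_l|+o(1),
\]
so $\Sigma(wL)=w$. Also $\Sigma(0)=0$. Thus $\Sigma(WL)=W$ almost surely.

It follows that $\{W>0\}$, and the pair $(L,W)$ on this event, are determined by $WL$. The rest of the joint law is given by $\PP(L\in\cdot\,,W=0)=\PP(L\in\cdot)-\PP(L\in\cdot\,,W>0)$. This proves (i).

If $Z$ has independent increments, the summands in the definition of $\Sigma(Z)$ are finite and independent. Kolmogorov's zero-one law gives (ii). \qed

\subsection{Proof of Lemma \ref{l:form}}

By \eqref{e:iid}, the pairs $(L_n,a_n/D_n)$ are tight in $(\mathbb D,J_1)\times[0,\infty]$. Let $(L,W)$ be a subsequential limit. The variables $L_n(1)a_n/D_n=S_n/D_n$ are tight and $L(1)\ne0$ almost surely, so $W<\infty$ almost surely. Since $L$ has no fixed discontinuities, $S_{\floor{n\cdot}}/D_n\fidi WL$ along the subsequence. Hence $WL$ and $Z$ have the same finite-dimensional distributions. By Lemma \ref{l:scale}(i), all subsequential limits $(L,W)$ have the same law, and $W\overset d=\Sigma(Z)$. \qed

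\section{Proofs of the Results in Section \ref{s:3}}

\subsection{Proof of Theorem \ref{t:lower}}\label{a:lower}

\emph{Step 1: the set $\cE_0$.} Let $\mathcal C$ be the countable family of functions $\chi(x)=(1-|x-x_*|/\varepsilon)^+$, with $x_*$ and $\varepsilon>0$ rational, and with $\chi(-\infty)=0$. For $\chi\in\mathcal C$ put
\[
\psi_n^\chi(f)=\EE_f\,\chi\big(x_n(f)-\log D_n\big).
\]
For fixed $n$ this is continuous in $f$. Indeed, the density $\alpha(1+f)e^{-H_f}$ of $\log|X_1|$ is pointwise continuous in $f$, so by Scheff\'e's lemma the law of the sample is continuous in total variation. Also $x_n(f)$ is continuous, because $H_f'\ge\alpha/2$, and $\chi$ is bounded and Lipschitz.

Consequently the sets
\[
\{f\in\cE:\psi_n^\chi(f)\ge q\text{ for all }n\ge n_0\},\qquad\chi\in\mathcal C,\quad q\in\mathbb Q\cap(0,1),\quad n_0\in\mathbb N,
\]
are closed, and their boundaries are closed and nowhere dense. Let $\cE_0$ be the complement of the union of these boundaries. It is a dense $G_\delta$ set by Baire's theorem.

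Now let $f\in\cE_0$ be as in the theorem, so that $\PP(W>0)>0$. Fix a rational $\varepsilon>0$. Choose a rational $x_*$ such that the corresponding $\chi$ has $\EE\chi(\log W)>0$. By Lemma \ref{l:form}, $\psi_n^\chi(f)\to\EE\chi(\log W)$. So $f$ lies in one of the closed sets above, and therefore in its interior. Thus there are $q>0$, $\delta\in(0,1/4]$ and $n_0$ such that
\begin{equation}\label{e:local}
\psi_n^\chi(\tilde f)\ge q\qquad\text{for all }n\ge n_0\text{ and all }\tilde f\in\cE\text{ with }\|\tilde f-f\|_\infty\le\delta .
\end{equation}

\emph{Step 2: a perturbation that moves $a_n$.} Fix $\lambda\in\RR$ and put $\tau=2+|\lambda|+2|\lambda|/\delta$. Let $b$ be the multiple of the tent function on $[-\tau,-|\lambda|-1]$ that has integral $\lambda$. This interval has length $1+2|\lambda|/\delta$, so $\|b\|_\infty\le\delta$. Let $B(s)=\int_{-\infty}^sb$, so that $|B|\le|\lambda|$. Write $x_n=x_n(f)$ and
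\[
f_n(x)=f(x)-b(x-x_n).
\]
Since $f$ vanishes at infinity, for large $n$ we have $x_n>\tau$, $f_n\in\cE$ and $\|f_n-f\|_\infty\le\delta$. For the same reason, locally uniformly in $s$,
\begin{equation}\label{e:H}
H_f(x_n+s)=\log n+\alpha s+o(1),\qquad H_{f_n}(x_n+s)=\log n+\alpha\big(s-B(s)\big)+o(1).
\end{equation}
As $B(s)=\lambda$ for $s\ge-|\lambda|-1$, and $H_{f_n}$ is increasing, this gives
\begin{equation}\label{e:shift}
x_n(f_n)=x_n+\lambda+o(1).
\end{equation}

The likelihood ratio of $\PP_{f_n}$ with respect to $\PP_f$ on the first $n$ observations is
\[
\Pi_n=\prod_{i=1}^n\rho_n\big(\log|X_i|-x_n\big),\qquad
\rho_n(s)=\Big(1-\frac{b(s)}{1+f(x_n+s)}\Big)e^{\alpha B(s)},
\]
where $\rho_n(s)=1$ for $s\le-\tau$. Everywhere $|\rho_n-1|\le2e^{\alpha|\lambda|}$. Each factor has mean $1$ under $\PP_f$, so its second moment is at most $1+4e^{2\alpha|\lambda|}\,\PP_f(\log|X_1|>x_n-\tau)$. By \eqref{e:H}, $n\PP_f(\log|X_1|>x_n-\tau)\to e^{\alpha\tau}$. Therefore
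\begin{equation}\label{e:L2}
\limsup_{n\to\infty}\EE_f\Pi_n^2\le\exp\big(4e^{\alpha(2|\lambda|+\tau)}\big).
\end{equation}
Apply \eqref{e:local} with $\tilde f=f_n$, and use \eqref{e:shift}. With $a_n=e^{x_n}$, we obtain
\begin{equation}\label{e:key}
\liminf_{n\to\infty}\EE_f\Big[\Pi_n\,\chi\big(\log(a_n/D_n)+\lambda\big)\Big]\ge q .
\end{equation}

\emph{Step 3: admissibility.} By \eqref{e:L2}, \eqref{e:key}, the Cauchy--Schwarz inequality and $a_n/D_n\dto W$,
\[
\PP(|\log W+\lambda-x_*|<\varepsilon)\ge\EE\,\chi(\log W+\lambda)^2\ge q^2\exp\big(-4e^{\alpha(2|\lambda|+\tau)}\big).
\]
Given $x\in\RR$, take $\lambda=x_*-x$. Then $2|\lambda|+\tau\le2+(3+2/\delta)(|x|+|x_*|)$. The constants $q$, $\delta$ and $x_*$ do not depend on $x$, so \eqref{e:adm} holds for this $\varepsilon$. Since $\varepsilon$ was an arbitrary positive rational, $W$ is admissible.

\emph{Step 4: dependence.} For fixed $\lambda$, $\rho_n$ converges uniformly to $\rho(s)=(1-b(s))e^{\alpha B(s)}$. The number of $i\le n$ with $\log|X_i|>x_n-\tau$ has bounded mean under $\PP_f$. Hence $\Pi_n-\Phi(L_n)\to0$ in probability, where
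\[
\Phi(z)=\prod_{t:\,z(t)\ne z(t-)}\rho\big(\log|z(t)-z(t-)|\big).
\]
The function $\rho$ is positive and continuous, and equals $1$ on $(-\infty,-\tau]$, so $\Phi$ is $J_1$-continuous. By Lemma \ref{l:form}, $(\Pi_n,a_n/D_n)\dto(\Phi(L),W)$. By \eqref{e:L2}, the $\Pi_n$ are uniformly integrable. Thus $\EE\Phi(L)=1$, and \eqref{e:key} gives
\[
\EE\big[\Phi(L)\,\chi(\log W+\lambda)\big]\ge q .
\]
If $W$ were independent of $L$, we would get $\EE\chi(\log W+\lambda)\ge q$ for every $\lambda$. But the left side tends to $0$ as $\lambda\to\infty$, by dominated convergence. \qed

\subsection{Proof of Lemma \ref{l:blocks}}\label{a:blocks}

We use the following fact twice. Suppose that random elements $(\alpha_n,\tilde y_n,\tilde u_n)$ of $\mathbb X$ converge to a random element of $\mathbb X$ in the sense of finite-dimensional distributions, and that
\begin{equation}\label{e:crit}
\lim_{k\to\infty}\limsup_{n\to\infty}\PP\Big(\sup_{h\ge k}|\tilde y_{n,h}|/h>\varepsilon\Big)=0\qquad\text{for every }\varepsilon>0 .
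\end{equation}
Then they converge in distribution in $\mathbb X$. To see this, replace the coordinates $\tilde y_{n,h}$, $h\ge k$, by zero and apply Theorem 3.2 of Billingsley (1999). The argument is the same with finitely many extra real coordinates.

\medskip
(i) Write $g=g(\alpha,w)$. If $|Y_h|>w$, the empirical distribution function of $2^h$ independent variables with law $G_\alpha$ differs from $G_\alpha$ by at least $g$ at $w$ or at $-w$. Hoeffding's inequality gives $\PP(|Y_h|>w)\le2\exp(-2^{h+1}g^2)$. For $h\ge t$ we have $2^{h/2}g^2\ge1$, so $2^{h+1}g^2\ge2^{t/2}+2^{h/2}$. Since $t\ge4$ and $\sum_{h\ge4}2\exp(-2^{h/2})<1$, summing over $h\ge t$ gives \eqref{e:tail}.

\medskip
(ii) The law of $\log|\zeta_\alpha|$ is weakly continuous in $\alpha$, and its distribution function is continuous and strictly increasing. Hence $\mu$, $g(\cdot,w)$ and the finite-dimensional distributions of $(Y,U)$ are continuous in $\alpha$. Along a sequence $\alpha_n\to\alpha$, the bound \eqref{e:tail} with $w=1$ gives \eqref{e:crit}.

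\medskip
(iii) Put $E_{n,h}=M_{n,h}-\log a_{\ell_{n,h}}-\mu(\alpha)$. For fixed $h$ and $i$, the three indices in $\Delta_{n,h,i}$ differ by bounded amounts from $\floor{ns}$, $\floor{n(s+t)}$ and $\floor{n(s+2t)}$, with $s$ and $t$ as in the definition of $\zeta_{h,i}$. These discrepancies are negligible, by stationarity, $a_n\to\infty$ and $c_n=o(a_n)$. Also $a_n/a_{\ell_{n,h}}\to16^{h/\alpha}$. So Condition \ref{c:1} gives, for every fixed $k$,
\begin{equation}\label{e:fidi}
(E_{n,h},u_{n,h})_{h\le k}\dto(Y_h,U_h)_{h\le k},\qquad\text{jointly with }L_n\fidi L .
\end{equation}

We next control all $h\le N_n$ together. Fix $\varepsilon>0$ and write $g=g(\alpha,\varepsilon)$. Let $\hat G_{n,h}$ be the empirical distribution function of
\[
\log|\Delta_{n,h,i}|-\log a_{\ell_{n,h}}-\mu(\alpha),\qquad1\le i\le2^h .
\]
Condition \ref{c:1} gives $(S_{2\ell}-2S_\ell)/a_\ell\dto\zeta_\alpha$ as $\ell\to\infty$, and $\ell_{n,h}\ge\floor{\sqrt n}$ by \eqref{e:N}. By stationarity, for all large $n$ and all $h\le N_n$,
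\[
\EE\hat G_{n,h}(\varepsilon)\ge\tfrac12+\tfrac g2,\qquad\EE\hat G_{n,h}(-\varepsilon)\le\tfrac12-\tfrac g2 .
\]
If $|i-i'|\ge2$, then $\Delta_{n,h,i}$ and $\Delta_{n,h,i'}$ depend on observations at least $\floor{\sqrt n}$ apart. There are at most $3\cdot2^h$ other pairs $(i,i')$, and any two indicators have covariance at most $1/4$. Hence $\operatorname{Var}\hat G_{n,h}(\pm\varepsilon)\le2^{-h}+\kappa(\floor{\sqrt n})$. If $|E_{n,h}|>\varepsilon$, then $\hat G_{n,h}(\varepsilon)<1/2$ or $\hat G_{n,h}(-\varepsilon)\ge1/2$. Chebyshev's inequality now yields
\[
\PP\Big(\max_{k\le h\le N_n}|E_{n,h}|>\varepsilon\Big)\le8g^{-2}\Big(2^{1-k}+N_n\,\kappa(\floor{\sqrt n})\Big).
\]
By Condition \ref{c:2} and \eqref{e:N},
\begin{equation}\label{e:unif}
\lim_{k\to\infty}\limsup_{n\to\infty}\PP\Big(\max_{k\le h\le N_n}|E_{n,h}|>\varepsilon\Big)=0 .
\end{equation}
Together, \eqref{e:fidi} and \eqref{e:unif} show that $\PP(\Omega_n)\to1$.

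Finally, $\ell_{n,h-1}/\ell_{n,h}\to16$ uniformly in $1\le h\le N_n$, where $\ell_{n,0}=n$. By the uniform convergence theorem for regularly varying sequences,
\begin{equation}\label{e:rv}
\max_{1\le h\le N_n}\Big|\log a_{\ell_{n,h-1}}-\log a_{\ell_{n,h}}-\frac{\log16}{\alpha}\Big|\to0 .
\end{equation}
With \eqref{e:unif}, this gives $\hat\alpha_n\to\alpha$ in probability. Summing the increments in \eqref{e:rv} and inserting the result in \eqref{e:yu}, we obtain
\[
\max_{1\le h\le N_n}\frac{|y_{n,h}-\log a_n-E_{n,h}|}{h}\to0\quad\text{in probability}.
\]
Since $y_{n,h}$ is constant for $h\ge N_n$, relation \eqref{e:unif} gives \eqref{e:crit} for $\tilde y_n=y_n-\log a_n$. Relation \eqref{e:fidi} gives the required finite-dimensional convergence. \qed

\subsection{Proof of Lemma \ref{l:T}}

Let $\pi$ be the law of $-\log W$ when $W\sim\nu$. Let $F$ be its distribution function and $Q(v)=\inf\{x:F(x)\ge v\}$ its quantile function. By admissibility $F$ is strictly increasing, so $0<F<1$ and $Q$ is continuous on $(0,1)$.

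We obtain $T$ as a uniform limit of functions $T_j=y(s_j)+R_j$. Here $y(\cdot)$ is the piecewise linear extension of $y$ to $[1,\infty)$, the index $s_j$ tends to infinity, and $R_j$ has exactly the law $\pi$. We call a function on $\mathbb X$ \emph{invariant} if it is unchanged when $y$ is replaced by $y+c$.

\medskip
\emph{Step 1: constants.} For $j\ge1$ put $w_j=2^{-j}/5$ and
\[
A_j=A_j(\alpha)=j+6\max_{i\le j}C(w_i/2)+4\log_2\frac1{g(\alpha,w_j)},
\]
where $C(\cdot)$ is from \eqref{e:adm}. Then $A_j$ is continuous in $\alpha$ and increasing in $j$.

Let $x\in\RR$ and $t=\lceil A_j(1+|x|)\rceil$, and let $I\subset[x-1,x+1]$ be an open interval of length $w_j$. By \eqref{e:adm}, $\pi(I)\ge\exp(-e^{2C(1+|x|)})$ with $C=C(w_j/2)$. Also $2^{t/2}\ge2^{3C(1+|x|)}>e^{2C(1+|x|)}$. So \eqref{e:tail} gives
\begin{equation}\label{e:budget}
\Gamma_\alpha\Big(\sup_{h\ge t}|y_h|>w_j\Big)<\pi(I).
\end{equation}

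\emph{Step 2: the indices.} Let $F_0(\alpha,\cdot)$ be the distribution function of $U_1$. It is jointly continuous and takes values in $(0,1)$. Put $R_1=Q(F_0(\alpha,u_1))$, which has law $\pi$ under every $\Gamma_\alpha$. Define
\begin{equation}\label{e:s}
s_j=\max_{h\ge1}\Big\{16A_j\big(1+|R_1|+|y_h-y_1|\big)-h\Big\}.
\end{equation}
The functions $s_j$ are invariant and nondecreasing in $j$, and $s_j\ge16j-1$.

They are also finite and continuous. Indeed, near a given point $(\alpha,y,u)$ the function $|R_1|$ is bounded and $16A_j\le\Lambda$ for some constant $\Lambda$. If $\|y'-y\|\le1/(4\Lambda)$, then $\Lambda|y'_h-y'_1|\le\Lambda|y_h-y_1|+h/2$. Since $y_h=o(h)$, the terms in \eqref{e:s} tend to $-\infty$ uniformly on a neighbourhood of the point. On that neighbourhood the maximum is therefore taken over a fixed finite set. It follows that $y(s_j)$ is continuous on $\mathbb X$ as well.

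\medskip
\emph{Step 3: the recursion.} We construct $R_2,R_3,\dots$ so that, with $T_j=y(s_j)+R_j$, the following hold for every $j$.
\begin{itemize}
\item[(a)] $R_j$ is continuous and invariant, and depends only on $(\alpha,y,u_1,\dots,u_j)$.
\item[(b)] $R_j$ has law $\pi$ under every $\Gamma_\alpha$.
\item[(c)] $|T_{i+1}-T_i|\le2^{-i}$ everywhere on $\mathbb X$, for all $i<j$.
\end{itemize}
These hold for $j=1$. Suppose that they hold for $j$, and set
\[
\xi_j=R_j+y(s_j)-y(s_{j+1})+w_j\tanh u_{j+1}.
\]
This function is continuous and invariant. Let $F_j(\alpha,\cdot)$ be its distribution function under $\Gamma_\alpha$. The last summand has no atoms and is independent of the others, so $F_j(\alpha,\cdot)$ is continuous. Weak convergence to a continuous distribution function is uniform, so Lemma \ref{l:blocks}(ii) shows that $F_j$ is jointly continuous. In Step 4 we prove that
\begin{equation}\label{e:sandwich}
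F(x-4w_j)<F_j(\alpha,x)\le F(x+4w_j)\qquad\text{for all }x\in\RR\text{ and }\alpha\in(0,2).
\end{equation}

Given \eqref{e:sandwich}, we have $0<F_j<1$ and $|Q(F_j(\alpha,x))-x|\le4w_j$ for all $\alpha$ and $x$. Define
\[
R_{j+1}=Q\big(F_j(\alpha,\xi_j)\big).
\]
Then (a) holds for $j+1$. So does (b), because $F_j(\alpha,\xi_j)$ is uniformly distributed under $\Gamma_\alpha$. Finally, at every point of $\mathbb X$,
\[
|T_{j+1}-T_j|=|R_{j+1}-\xi_j+w_j\tanh u_{j+1}|\le5w_j=2^{-j},
\]
which gives (c).

\medskip
\emph{Step 4: proof of \eqref{e:sandwich}.} Fix $\alpha$ and $x$, and write $w=w_j\le1/10$. Let $t=\lceil A_j(1+|x|)\rceil$, so that $t\le2A_j(1+|x|)$. Let $\mathcal G=\{\sup_{h\ge t}|y_h|\le w\}$. We claim that
\begin{equation}\label{e:claim}
\text{on }\mathcal G,\text{ if }x\text{ lies between }R_j\text{ and }\xi_j,\text{ then }|\xi_j-R_j|\le3w .
\end{equation}

Put $K=\sup_h|y_h-y_1|$ and $K_t=\max_{h\le t}|y_h-y_1|$. On $\mathcal G$ we have $K\le K_t+2w$. By (c), $|T_j-T_1|\le1$, and so
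\[
|R_j|\le1+|R_1|+|y(s_1)-y(s_j)|\le1+|R_1|+2K,\qquad|\xi_j|\le|R_j|+2K+w .
\]
If $x$ lies between $R_j$ and $\xi_j$, it follows that on $\mathcal G$
\[
1+|x|\le2+|R_1|+4K_t+9w\le4\big(1+|R_1|+K_t\big).
\]
In \eqref{e:s}, take an index $h\le t$ at which $K_t$ is attained. This gives
\[
s_{j+1}\ge s_j\ge16A_j\big(1+|R_1|+K_t\big)-t\ge4A_j(1+|x|)-t\ge t .
\]
On $\mathcal G$ we then have $|y(s_j)-y(s_{j+1})|\le2w$, which proves \eqref{e:claim}.

By \eqref{e:claim}, the events $\{\xi_j\le x,\ R_j>x+3w\}$ and $\{\xi_j>x,\ R_j\le x-3w\}$ are both contained in $\mathcal G^c$. Using (b), we get
\[
F(x-3w)-\Gamma_\alpha(\mathcal G^c)\le F_j(\alpha,x)\le F(x+3w)+\Gamma_\alpha(\mathcal G^c).
\]
Now \eqref{e:sandwich} follows from \eqref{e:budget}, applied to $I=(x-4w,x-3w)$ and to $I=(x+3w,x+4w)$.

\medskip
\emph{Step 5: the limit.} By (c), the functions $T_j$ converge uniformly on $\mathbb X$ to a continuous function $T$. Since $s_j$ and $R_j$ are invariant, $T(\alpha,y+c,u)=T(\alpha,y,u)+c$. Under $\Gamma_\alpha$ we have $y_h\to0$ almost surely, and $s_j\to\infty$. Hence $R_j=T_j-y(s_j)\to T$ almost surely. By (b), $T$ has law $\pi$, so $e^{-T}$ has law $\nu$. \qed

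\subsection{Proof of Theorem \ref{t:upper}}\label{a:upper}

Define $D_n$ by \eqref{e:D}. Replacing each $X_i$ by $aX_i+b$ multiplies every $\Delta_{n,h,i}$ by $a$. This adds $\log|a|$ to $y_n$ and leaves $\Omega_n$, $\hat\alpha_n$ and $u_n$ unchanged. So $(D_n)$ is equivariant. On $\Omega_n$,
\[
a_n/D_n=\exp\big(-T(\hat\alpha_n,\,y_n-\log a_n,\,u_n)\big).
\]
By Lemma \ref{l:blocks}(iii) and the continuity of $T$, this converges in distribution to $W=\exp(-T(\alpha,Y,U))$, jointly with $L_n\fidi L$. The variable $W$ is a fixed measurable function of $\alpha$ and $L$, and it has law $\nu$ by Lemma \ref{l:T}. This proves \eqref{e:main}.

Suppose now that $L_n\dto L$ in $(\mathbb D,M_1)$. This space is Polish (Whitt, 2002, Section 12.8), so the pairs $(L_n,a_n/D_n)$ are tight. Since $L$ has no fixed discontinuities, the joint convergence just proved identifies every subsequential limit as $(L,W)$. The map $(z,w)\mapsto wz$ is continuous in the $M_1$ topology, and the last assertion follows. \qed

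\subsection{Proofs of Theorem \ref{t:class} and Corollary \ref{c:levy}}\label{a:class}

Suppose that (i) of Theorem \ref{t:class} holds, and take $f$ in the nonempty set $\cE_0$ of Theorem \ref{t:lower}. Under $\PP_f$, Lemma \ref{l:form} gives $W\sim\nu$. In particular the limit is not the zero process, so $\nu$ is admissible. Conversely, every sequence in $\mathcal S_\alpha$ satisfies Condition \ref{c:1} with $c_n=0$, and Condition \ref{c:2} for any $(r_k)$. So (ii) implies (i), by Theorem \ref{t:upper} and Lemma \ref{l:scale}(i).

We turn to Corollary \ref{c:levy}(i). An admissible $W$ is not constant, so the first assertion follows from Lemma \ref{l:scale}(ii). If $Z$ had the law of $W'L$ with $W'$ independent of $L$, then $(L,W)$ and $(L,W')$ would have the same law by Lemma \ref{l:scale}(i). This contradicts Theorem \ref{t:lower}. With $C=C(1)$, inequality \eqref{e:adm} gives, for $x>0$,
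\[
\EE\exp(W^{\pm\gamma})\ge\exp\big(e^{\gamma(x-1)}-e^{C(1+x)}\big).
\]
The right side tends to infinity as $x\to\infty$ when $\gamma>C$.

For (ii), let $\log W$ equal $0$ with probability $1-\eta$, and otherwise have a density proportional to $\exp(-e^{(\gamma+1)|x|})$. Then $W$ is admissible and $\EE\exp(W^\gamma+W^{-\gamma})<\infty$. The limit in Theorem \ref{t:upper} satisfies $\PP(WL\ne L)\le\eta$, which gives the bound on the total variation distance. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Avram, F. and Taqqu, M. S. (1992). Weak convergence of sums of moving averages in the $\alpha$-stable domain of attraction. \emph{Ann. Probab.}, 20:483--503.
\item Basrak, B., Krizmani\'c, D., and Segers, J. (2012). A functional limit theorem for dependent sequences with infinite variance stable limits. \emph{Ann. Probab.}, 40:2008--2033.
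\item Beirlant, J. and Devroye, L. (1999). On the impossibility of estimating densities in the extreme tail. \emph{Statist. Probab. Lett.}, 43:57--64.
\item Bertail, P., Politis, D. N., and Romano, J. P. (1999). On subsampling estimators with unknown rate of convergence. \emph{J. Amer. Statist. Assoc.}, 94:569--579.
\item Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd edition. Wiley.
\item Cs\"org\H{o}, M. and Hu, Z. (2012). Weak convergence of self-normalized partial sums processes. arXiv:1204.2074.
\item Cs\"org\H{o}, M., Szyszkowicz, B., and Wang, Q. (2003). Donsker's theorem for self-normalized partial sums processes. \emph{Ann. Probab.}, 31:1228--1240.
\item Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.}, 12:1079--1084.
\item Katsouris, C. (2024). Weak convergence for self-normalized partial sum processes in the Skorokhod $M_1$ topology with applications to regularly varying time series. arXiv:2405.01318.
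\item Krizmani\'c, D. (2024). A functional limit theorem for self-normalized partial sum processes in the $M_1$ topology. arXiv:2411.18236.
\item Logan, B. F., Mallows, C. L., Rice, S. O., and Shepp, L. A. (1973). Limit distributions of self-normalized sums. \emph{Ann. Probab.}, 1:788--809.
\item Matsui, M., Mikosch, T., and Wintenberger, O. (2023). Self-normalized partial sums of heavy-tailed time series. arXiv:2303.17221.
\item Matsui, M., Mikosch, T., and Wintenberger, O. (2026). Moments for self-normalized partial sums. arXiv:2609.03728.
\item M\"uller, U. K. (2007). A theory of robust long-run variance estimation. \emph{J. Econometrics}, 141:1331--1352.
\item Novak, S. Y. (2014). Lower bounds to the accuracy of inference on heavy tails. \emph{Bernoulli}, 20:979--989.
\item Putter, H. and van Zwet, W. R. (1996). Resampling: consistency of substitution estimators. \emph{Ann. Statist.}, 24:2297--2318.
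\item Resnick, S. I. (2007). \emph{Heavy-Tail Phenomena: Probabilistic and Statistical Modeling}. Springer.
\item Whitt, W. (2002). \emph{Stochastic-Process Limits}. Springer.
\end{list}

\end{document}
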